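\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cl}{Corollary}
\newtheorem{nt}{Note}
\newtheorem*{ntn}{Notation}
\newtheorem*{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Exponential Separation of ReLU and Sigmoid-Unit\\ 3-Layer Networks by Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves that, with one hidden layer, the ReLU (rectified linear unit) can be exponentially weaker than the sigmoid unit, even on well-separated data and with unrestricted weights. We construct data in $[0,1]^n$ with inverse-polynomial margin $\gamma$, labelled by a small forest whose trees read two coordinates each. A hidden layer of $\gamma^{-5}$ sigmoid, tanh, softplus or GELU units fits the labels uniformly. A hidden layer of ReLUs needs $\gamma^{-\Omega(n)}$ units merely to classify the data, or to improve noticeably on the zero function in mean squared error. The classification bound is optimal up to the constant in the exponent, because $\gamma^{-O(n)}$ ReLUs classify any data of this margin. The proof rests on a quantitative form of the mutual interference of ReLU hyperplanes. We also show that a single decision tree never requires more than quasi-polynomial width.
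\end{abstract}

\section{Introduction}

The ReLU has replaced the sigmoid unit in much of deep learning, and smooth versions of it are now also in wide use. All these units give universal approximators, and the choice among them is often regarded as immaterial to expressive ability, up to polynomial changes of size.

Huang \cite{huang} explained the weakness of 3-layer ReLU networks, which have one hidden layer, by \emph{mutual interference}. A hyperplane added to divide one region disturbs other regions, and the disturbance must be repaired by further hyperplanes. He suggested that this recursion may require enormously many units, showed that deep networks avoid it by imitating trees and forests, and carried part of his theory over to sigmoid units. Two questions remain. How large is the cost of interference? Is it due to shallowness alone, or also to the ReLU?

Existing results on these questions are of three kinds. The first kind separates depths \cite{es,dan,bgo,srv}, or separates trees from shallow networks of finite norm \cite{kumar}. The width bounds of \cite{es,dan,bgo,srv} apply to ReLUs and sigmoid units alike, so they cannot tell the two apart. The second kind shows that ReLU networks of fixed depth approximate curved functions slowly \cite{yar,ss}; the resulting gap is exponential only when the error must be exponentially small. The third kind compares units directly. Maass, Schnitger and Sontag \cite{mss} separated sigmoid from threshold circuits at constant size, but proved them polynomially equivalent when weights and output precision are polynomially bounded. With additional layers, many different units simulate one another efficiently \cite{ds,zlz}. We know of no published exponential separation of ReLUs from sigmoid units at one hidden layer, constant error and inverse-polynomial margin.

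This paper gives such a separation. We construct a forest and a data set of margin $\gamma$ in dimension $n$ (Section 2), and prove a basic property of interference: the effect of a ReLU hyperplane anywhere is bounded by the size of the network at its smallest place along that hyperplane (Section 3). It follows that $\gamma^{-\Omega(n)}$ ReLUs are needed to classify the data. Up to the constant in the exponent, no data of this margin cost more. A single tree costs much less (Section 4). The lower bound also holds for function approximation in mean square (Section 5).

Finally, $\gamma^{-5}$ sigmoid units fit the same data (Section 6). For $\gamma=n^{-1000}$ the gap is $n^{O(1)}$ against $n^{\Omega(n)}$. Corollary 1 collects these statements.

\section{Preliminaries}

\subsection{3-layer networks and margins}

A 3-layer network of width $m$ with unit $\sigma$ computes $a_0+\sum_{j=1}^m a_j\sigma(\ell_j(x))$, where the $\ell_j$ are affine. The ReLU is $\sigma(t)=\max(0,t)$. A \emph{ridge function} is a measurable function of one affine function of the input.

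\begin{nt}
All weights are arbitrary real numbers. A network $f$ \emph{classifies} $X_+$ and $X_-$ if $f>0$ on $X_+$ and $f<0$ on $X_-$. Data have \emph{margin} $\gamma$ if points with different labels are at least $\gamma$ apart in the maximum norm.
\end{nt}

\begin{nt}
Except in Theorem 3(b), the dimension $n=2p$ is even and larger than an absolute constant, and $0<\gamma\le n^{-1000}$. Constants $c,C>0$ are absolute. Put
\[
Q=\lfloor(6\gamma)^{-1/9}\rfloor,\qquad q=Q^7,\qquad K=Q^9,\qquad M=Q^{n/20}.
\]
Thus $Q\ge\gamma^{-1/10}\ge n^{100}$. We work in $U=[0,K]^n$; dividing by $K$ returns to the unit cube.
\end{nt}

\begin{nt}
Balls and neighbourhoods are Euclidean. Distances of a pair of coordinates from a subset of $\Z^2$ are in the maximum norm.
\end{nt}

One elementary estimate will be used repeatedly. Suppose that an affine function of a uniform point in a ball of dimension at most $n$ has a range of length $2L$. Its density is at most $n/L$, since the ball contains the double cone over its central section. If $L\ge Q^4$, the probability that it lies within $Q^3$ of $q\Z$ is therefore at most
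\begin{equation}\label{avoid}
\frac nL\cdot 2Q^3\Big(\frac{2L}q+2\Big)\le\frac{8n}Q .
\end{equation}

\subsection{A forest and its data}

Write the input as $p$ pairs $(y_j,z_j)$. Let $G(t)=k$ if $t\in k+q\Z+[-\frac12,\frac12)$ for an integer $|k|\le Q$, and let $G(t)=0$ otherwise. The forest is
\begin{equation}\label{forest}
F(x)=M\sum_{j=1}^p\alpha_j\,G(y_j)G(z_j),
\end{equation}
with weights $\alpha_j\in[1,2]$ chosen in Lemma 1. On $U$, each summand is an axis-parallel decision tree with at most $(K+1)^2\le\gamma^{-2}$ leaves. It vanishes outside small square ``islands'' centred at $q\Z^2$.

Call a pair \emph{idle} if its distance from $q\Z^2$ is at least $Q+1$. Call it \emph{regular} if it is idle or lies within $\frac13$ of $q\Z^2+\{-Q,\dots,Q\}^2$. Define the compact sets
\begin{align*}
X_\pm&=\{x\in U:\text{ all pairs are regular and }|F(x)\mp1|\le0.01\},\\
X_0&=\{x\in U:\text{ all pairs are idle}\}.
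\end{align*}
Let $X$ be their union, and let the label $f^*$ be $\pm1$ on $X_\pm$ and $0$ on $X_0$. No tree changes its value when the coordinates of a point of $X$ move by less than $\frac16$. After division by $K$, the data thus have margin $\gamma$.

The next lemma says that, near the islands, ridge functions hardly correlate with the labels. Its idea comes from the halfspaces of small discrepancy in communication complexity \cite{bvw,she,hhl}.

\begin{ntn}
For $I\subseteq\{1,\dots,p\}$ put $Y_I=[-Q-1,Q+1]^{2|I|}$. Write $\mathrm e(s)=e^{2\pi is}$ and $\varepsilon=Q^5/M$.
\end{ntn}

\begin{lem}
The $\alpha_j$ can be chosen so that every $I$ with $|I|\ge p/2$ has a signed measure $\nu_I$ on $Y_I$, of total variation $1$, with the following properties.
\begin{enumerate}
\item[(a)] $\nu_I=\sum_k c_k\omega_k$, where $k=(y_j,z_j)_{j\in I}$ ranges over $\{-Q,\dots,Q\}^{2|I|}$ and $\omega_k$ is the uniform distribution on the ball of radius $\frac14$ about $k$. If $c_k\ne0$, then $|M\sum_{j\in I}\alpha_jy_jz_j-\operatorname{sign}c_k|\le0.01$.
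\item[(b)] Every affine function has integral zero against $\nu_I$.
\item[(c)] $|\int g\,d\nu_I|\le\varepsilon\sup_{Y_I}|g|$ for every ridge function $g$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $y$ be uniform on $\{-Q,\dots,Q\}$. Independently, let $z$ be the difference of two independent uniform elements of $\{1,\dots,Q\}$. Then $D(s)=\E\,\mathrm e(sz)$ is nonnegative and $\int_0^1D=1/Q$. Put
\[
\beta(\tau)=\sup_{s,t}|\E\,\mathrm e(\tau yz+sy+tz)|.
\]
By the Cauchy--Schwarz inequality, $\beta(\tau)^2\le\E D(\tau(y-y'))$, where $y'$ is an independent copy of $y$. Hence $\int_0^1\beta^2\le2/Q$. Since $\beta$ has period $1$, a uniform $\alpha\in[1,2]$ satisfies $\E\beta(\tau\alpha)\le3Q^{-1/2}$ whenever $|\tau|\ge1$.

Fix a nonzero smooth odd function $\Psi$, supported in $\pm[0.99,1.01]$ and nonnegative on the positive axis. Define
\[
B_I=\int_{|\theta|\ge1/M}\Big(|\widehat\Psi(\theta)|+\big|\widehat{|\Psi|}(\theta)\big|\Big)\prod_{j\in I}\beta(M\theta\alpha_j)\,d\theta .
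\]
For independent uniform $\alpha_j$, the expectation of $\sum_{|I|\ge p/2}B_I$ is at most $C2^p(3Q^{-1/2})^{p/2}\le M^{-2}$. Fix weights for which all these $B_I$ are at most $M^{-2}$.

Let $k$ consist of independent copies $(y_j,z_j)$ of $(y,z)$ for $j\in I$, and put $L=\sum_{j\in I}\alpha_jy_jz_j$. Since $\widehat\Psi(0)=0$, Fourier inversion gives, for every real vector $w$,
\begin{equation}\label{small}
|\E\,\Psi(ML)\mathrm e(w\cdot k)|\le\int_{|\theta|\le1/M}|\widehat\Psi|+B_I\le CM^{-2}.
\end{equation}
The function $\E\,\mathrm e(\tau L)$ is nonnegative because $D$ is. It is at least $\frac12$ for $|\tau|\le1/(6nQ^2)$, because $|L|\le nQ^2$. Also $\widehat{|\Psi|}\ge c$ on $[-1/M,1/M]$. A second Fourier inversion gives
\begin{equation}\label{mass}
Z:=\E|\Psi(ML)|\ge\frac{c}{6nQ^2M}-B_I\ge\frac1{MQ^3}.
\end{equation}

Set $c_k=\Pr(k)\Psi(ML(k))/Z$. This gives (a) and total variation $1$. Negating all the $y$-coordinates negates $\nu_I$, while negating all coordinates preserves it. These symmetries give (b).

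For (c), project $\nu_I$ onto a unit vector. The result is a discrete measure convolved with a probability density bounded by $4n$. By \eqref{small} and \eqref{mass}, the Fourier transform of the discrete measure is at most $Q^4/M$. By Plancherel's theorem, the projected density has $L^2$ norm at most $2\sqrt n\,Q^4/M$. Its support lies in an interval of length $2(Q+1)\sqrt n$, so its $L^1$ norm is at most $Q^5/M$.
\end{proof}

\begin{rmk}
Lemma 1 alone proves nothing about networks with large weights. It treats all units alike, and sigmoid units will fit these data. The next section supplies what is special to the ReLU.
\end{rmk}

\section{A basic property of mutual interference}

Since $\max(0,t)=(t+|t|)/2$, a 3-layer ReLU network agrees on $U$ with a function
\begin{equation}\label{net}
f(x)=\ell_0(x)+\sum_{j=1}^m a_j|\ell_j(x)|,
\end{equation}
where $\ell_0$ is affine and the hyperplanes $h_j=\{\ell_j=0\}$, $j\ge1$, are distinct and meet $U$. By adding at most one term with coefficient zero, assume that some $h_j$ bisects $U$.

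With positive probability, a random unit vector $v$ has inner product at least $1/(2mn)$ in absolute value with the unit normals of all the $h_j$. Fix such a $v$ and rescale the terms so that $\partial_v\ell_j=1$. Then $|\nabla\ell_j|\le2mn$.

\begin{ntn}
$A\lesssim B$ means $A\le(mQ)^CB$. In particular $n,K\lesssim1$. For an affine function $\ell$ put $\|\ell\|=\max_U|\ell|$. Let $\mathcal A$ be the set of affine functions with $\partial_v\ell=1$. Its direction space $E$, defined by $\partial_v\lambda=0$, has dimension $n$. Let $\mathcal K\subset\mathcal A$ be the convex hull of $\ell_1,\dots,\ell_m$; its elements have norm $\lesssim1$.
\end{ntn}

\subsection{The one-dimensional case}

Begin with one line of the input space. If $\psi$ has compact support and a Lipschitz derivative, two integrations by parts give
\begin{equation}\label{line}
\int f(x-sv)\,\psi''(s)\,ds=2\sum_ja_j\,\psi(\ell_j(x)).
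\end{equation}
So if $f$ is small on a segment, the units crossing that segment are small or cancel one another. Reading weights from second derivatives in this way is standard \cite{sav,ong}. We need to show that the cancellation persists far from the segment, with only polynomial loss, however closely the hyperplanes cluster.

\subsection{The $n$-dimensional case}

Put $\delta=1/(40m)$ and $\rho=\delta/(20mn^2)$. Let $u$ be uniform in $[-\rho,\rho]^n$. Independently, let $t$ have a smooth even density $\kappa$, supported in $[-2\delta,2\delta]$, with $\kappa\ge1/(4\delta)$ on $[-\delta,\delta]$ and $\kappa,|\kappa'|\lesssim1$. Then $|u+tv|\le3\delta$. Define
\[
N(x)=\E|f(x+u+tv)|,\qquad T_j=\min_{x\in h_j\cap U}N(x).
\]
Thus $N$ is the local size of the network, and $T_j$ is its smallest local size along $h_j$.

\begin{lem}
Let $x_0\in U$. Let $\Phi$ be a $C^2$ function on $\mathcal A$ that vanishes whenever $|\ell(x_0)|\ge\delta/10$. If $\Phi$ and its first two derivatives have norm at most $1$ on $\mathcal K$, then
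\[
\Big|\sum_ja_j\Phi(\ell_j)\Big|\lesssim N(x_0).
\]
\end{lem}

\begin{proof}
We shall write $\Phi$, at the points $\ell_j$, as a sum of functions of one variable, and then use \eqref{line}.

First choose the lines. For a nonzero affine $\lambda$ and $0<s<\frac12$,
\begin{equation}\label{anti}
\Pr\big(|\lambda(x_0+u)|\le s\|\lambda\|\big)\le4nKs/\rho .
\end{equation}
Indeed, if some partial derivative of $\lambda$ is at least $\|\lambda\|/(4nK)$ in absolute value, condition on the other coordinates of $u$. Otherwise $|\lambda(x_0+u)|\ge\|\lambda\|/2$ always.

Draw $x_1,\dots,x_n$ independently, each distributed as $x_0+u$. At $x_k$, apply \eqref{anti} to every difference $\ell_j-\ell_l$, and to a nonzero element of $E$ vanishing at the other $n-1$ points. Take $s=\rho/(16n^2K(m^2+1))$. A union bound and Markov's inequality yield points with the following properties, where $s_{jk}=\ell_j(x_k)$:
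\begin{enumerate}
\item[(i)] $\|\ell_j-\ell_l\|\lesssim|s_{jk}-s_{lk}|$ for all $j,l,k$.
\item[(ii)] $E$ has a basis $\lambda_1,\dots,\lambda_n$ with $\|\lambda_k\|\lesssim1$, such that $\lambda_k$ equals $1$ at $x_k$ and $0$ at the other points.
\item[(iii)] $\int_{-\delta}^{\delta}|f(x_k-sv)|\,ds\lesssim N(x_0)$ for all $k$.
\end{enumerate}
The choice of $\rho$ also gives $|s_{jk}-\ell_j(x_0)|\le\delta/10$.

Next match the derivatives. Fix $k$ and put $g_j=D\Phi(\ell_j)[\lambda_k]$. We have $|g_j|\lesssim1$, and $|g_j-g_l|\lesssim|s_{jk}-s_{lk}|$ by (i). Moreover $g_j=0$ if $|s_{jk}|\ge0.2\delta$. Interpolate the values $g_j$ linearly between the nodes $s_{jk}$, using the value zero at and beyond $\pm0.3\delta$. The interpolant has Lipschitz constant $\lesssim1$.

Its integral from $-\infty$ is constant to the right of $0.3\delta$. Return that constant smoothly to zero inside a node-free subinterval of $[0.3\delta,0.4\delta]$ of length $\delta/(10(m+1))$. We obtain $\psi_k$, supported in $[-0.4\delta,0.4\delta]$, with $|\psi_k''|\lesssim1$ and $\psi_k'(s_{jk})=g_j$.

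Finally match the values. By (ii), the function
\[
R(\ell)=\Phi(\ell)-\sum_{k=1}^n\psi_k(\ell(x_k))
\]
has zero derivative at every $\ell_j$. Its derivative has Lipschitz constant $\lesssim1$ on $\mathcal K$. Therefore
\[
|R(\ell_j)-R(\ell_l)|\lesssim\|\ell_j-\ell_l\|^2\lesssim|s_{j1}-s_{l1}|^2 .
\]
Also $|R(\ell_j)|\lesssim1$, and $R(\ell_j)=0$ if $|s_{j1}|\ge0.6\delta$. Join the values $R(\ell_j)$ at consecutive nodes $s_{j1}$ by cubics with zero end slopes, using the value zero at and beyond $\pm0.7\delta$. The resulting function $\psi_0$ satisfies $|\psi_0''|\lesssim1$, and
\[
\Phi(\ell_j)=\psi_0(\ell_j(x_1))+\sum_{k=1}^n\psi_k(\ell_j(x_k))\qquad\text{for all }j.
\]
Now apply \eqref{line} and (iii) to each of the $n+1$ terms.
\end{proof}

\begin{thm}
Let $\mu$ be a finite signed measure on $U$ that annihilates affine functions and satisfies $|\int g\,d\mu|\le\varepsilon\sup_U|g|$ for all ridge functions $g$. Suppose that $\Phi(\ell)=\int|\ell|\,d\mu$ is $C^3$ on $\mathcal A$, with third derivative $\lesssim1$ within distance $1$ of $\mathcal K$. Then
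\[
\Big|\int f\,d\mu\Big|\lesssim\varepsilon^{1/3}\max_{j\in\mathcal J}T_j,
\]
where $\mathcal J$ indexes the hyperplanes meeting the convex hull of the support of $\mu$, and an empty maximum is zero.
\end{thm}

\begin{proof}
Within distance $1$ of $\mathcal K$ we have $|\Phi|\lesssim\varepsilon$. Central differences with step $\varepsilon^{1/3}$, together with the bound on the third derivative, show that the first and second directional derivatives are $\lesssim\varepsilon^{1/3}$ on $\mathcal K$. Polarization gives the same bound for mixed derivatives.

For $i\in\mathcal J$ choose $x_i\in h_i\cap U$ with $N(x_i)=T_i$. Let $\chi:\R\to[0,1]$ be smooth and supported in $[-\delta/10,\delta/10]$, with $\chi(0)=1$ and first two derivatives $\lesssim1$. Put
\[
\Phi_i(\ell)=\Phi(\ell)\,\chi(\ell(x_i))\prod_{l\in\mathcal J,\ l<i}\big(1-\chi(\ell(x_l))\big).
\]
Then $\sum_i\Phi_i(\ell_j)=\Phi(\ell_j)$ for every $j$. For $j\in\mathcal J$ this holds because $\chi(\ell_j(x_j))=1$. For $j\notin\mathcal J$ both sides vanish, since $|\ell_j|$ is affine on the support of $\mu$. Hence
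\[
\int f\,d\mu=\sum_{i\in\mathcal J}\sum_ja_j\Phi_i(\ell_j).
\]
By Lemma 2, the $i$th inner sum has absolute value $\lesssim\varepsilon^{1/3}T_i$.
\end{proof}

\begin{rmk}
Theorem 1 is the precise meaning of interference in this paper. To compensate for the small correlation in Lemma 1, a ReLU network of moderate width must be exponentially large along an entire hyperplane.
\end{rmk}

\section{Classification abilities of 3-layer ReLU networks}

\subsection{The case of forests}

A classifier is allowed to be very large, since only its sign matters. We therefore order its hyperplanes by $T_j$ and look for one that contains a copy of $Y_I$ not crossed by any earlier hyperplane. Lemma 3 provides the copy, and Theorem 2 applies Theorem 1 to it.

\begin{lem}
Let $h_1,\dots,h_m$ be hyperplanes, one of which bisects $U$, and let $m\le Q^{n/100}$. There are an index $i$, a set $I$ with $|I|\ge p/2$, and an affine map $A:Y_I\to h_i$ such that:
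\begin{enumerate}
\item[(a)] For $j\in I$, the $j$th pair of $A(\xi)$ is $\xi_j$ plus a fixed point of $q\Z^2$.
\item[(b)] For $j\notin I$, the $j$th pair of $A(\xi)$ has distance at least $Q+2$ from $q\Z^2$.
\item[(c)] The closed $(1/m)$-neighbourhood of $A(Y_I)$ lies in $U$ and misses $h_1,\dots,h_{i-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Choosing the hyperplane.} Let $P_0=U$. Let $P_i$ be the part of $P_{i-1}$ of larger volume on one side of $h_i$, and call the other part the $i$th cap. Stop when the volume first falls to at most $K^n/2$. This happens because of the bisecting hyperplane, and the volume is then still at least $K^n/4$.

Call a point \emph{far} if all its pairs have distance at least $Q^6$ from $q\Z^2$. The other points fill at most a fraction $p(2Q^6/q)^2\le\frac14$ of $U$. So for some $i$ up to the stopping time, the far points of the $i$th cap have volume at least $K^n/(4m)$. Fix this $i$ and a far point $x^*$ of its cap. Put $S=P_{i-1}\cap h_i$.

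The volume of a convex body is at most its inradius times its surface area. Inside $U$, that area is at most $2nK^{n-1}$. Hence $P_i$ contains a ball of radius $r=K/(8n)$ about some point $o$, and the cap contains a ball of radius $r/m$.

The cap lies in the cone from $o$ through $S$. Each of its sections parallel to $h_i$ thus lies in a copy of $S$ enlarged by at most $K\sqrt n/r=8n^{3/2}$. Its height is at most $K\sqrt n$. Consequently
\[
\operatorname{vol}_{n-1}S\ge K^{n-1}/(mn^{2n}).
\]
By John's theorem \cite{john}, there are a point $b$ and an $n\times(n-1)$ matrix $W$ with
\[
b+W\mathbb B\subseteq S\subseteq b+nW\mathbb B,
\]
where $\mathbb B$ is the unit ball of $\R^{n-1}$. The rows $W_k$ have length at most $K$. By the Cauchy--Binet formula, some $n-1$ rows have determinant at least $K^{n-1}/(mn^{4n})$ in absolute value.

\emph{Choosing the pairs.} Start with these rows. Repeatedly delete a row whose distance from the span of the other remaining rows is below $K/Q$. The volume spanned by the remaining vectors $W_k/K$ grows by a factor exceeding $Q$ at each deletion and never exceeds $1$. There are thus at most $\log_Q(mn^{4n})\le n/20$ deletions. Let $H_0$ index the rows left.

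For each $k\notin H_0$ write $W_k=\sum_{l\in H_0}\theta_lW_l+w$, with $w$ orthogonal to these rows, and mark an index $l$ with largest $|\theta_l|$. Let $I$ consist of the pairs whose two coordinates are unmarked members of $H_0$, and let $H$ be the set of their coordinates. At most $n/10+2$ pairs are lost, so $|I|\ge p/2$.

Let $V$ be the span of the rows in $H$. We claim that
\begin{equation}\label{free}
\operatorname{dist}(W_k,V)\ge|W_k|/(2nQ)\qquad(k\notin H).
\end{equation}
For $k\in H_0\setminus H$ the distance is at least $K/Q$. For $k\notin H_0$, with marked index $l$, it is at least $\max(|w|,|\theta_l|K/Q)$, whereas $|W_k|\le n|\theta_l|K+|w|$. This proves \eqref{free}.

\emph{Choosing the map.} Let $(d_l)_{l\in H}$ be the basis of $V$ dual to the rows in $H$; then $|d_l|\le Q/K$. Choose $t_l\in[0,q)$ with $b_l+t_l\in q\Z$. Let $w_0$ be uniform in the ball of radius $\frac14$ in $V^\perp$, and set
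\[
A(\xi)=b+W\Big(w_0+\sum_{l\in H}(t_l+\xi_l)d_l\Big).
\]
Property (a) holds by construction. The vector in parentheses has length at most $\frac14+2nqQ/K\le\frac12$, so $A(Y_I)\subseteq b+\frac12W\mathbb B\subseteq S$.

To prove (c), note that $P_{i-1}$ contains balls of radius $r/m$ on both sides of $h_i$. It therefore contains such a ball about some $b'\in S$. Every point of $b+\frac12W\mathbb B$ is a convex combination of $b'$, with weight $1/(4n)$, and a point of $b+W\mathbb B$. The ball of radius $r/(4nm)>1/m$ about it thus lies in $P_{i-1}$, whose interior misses $h_1,\dots,h_{i-1}$.

It remains to obtain (b). Fix a pair $j\notin I$. Let $w_j$ be the larger length of its two rows, and let $\Delta_j\le2nw_j$ be the diameter, in the maximum norm, of the projection of $S$ to this pair.

The segment from $x^*$ to $o$ meets $h_i$ at a point $x'=x^*+\tau(o-x^*)$. The ball of radius $\tau r$ about $x'$ lies in $P_{i-1}$. Since $h_i$ contains a direction in the coordinate plane of pair $j$, we get $\Delta_j\ge\tau r$. Hence $\|x'-x^*\|_\infty\le\tau K\le8n\Delta_j$. The $j$th pair of every point of $S$ is therefore within $9n\Delta_j\le18n^2w_j$ of that of $x^*$.

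If $18n^2w_j\le Q^6/2$, the $j$th pair of $A(0)$ is always at least $Q^3$ from $q\Z^2$, because $x^*$ is far. Otherwise, by \eqref{free}, one of its coordinates is an affine function of $w_0$ with half-range at least $w_j/(8nQ)\ge Q^4$. By \eqref{avoid}, the same conclusion then fails with probability at most $8n/Q$. So some $w_0$ works for all $j\notin I$.

As $\xi$ ranges over $Y_I$, each coordinate differs from its value at $0$ by at most $nQ(Q+1)\le Q^3/2$. This gives (b).
\end{proof}

\begin{thm}
Every 3-layer ReLU network that classifies $X_+$ and $X_-$ has width greater than $\gamma^{-cn}$.
\end{thm}

\begin{proof}
Write the network as \eqref{net}. We may assume $m\le Q^{n/100}$. Order the hyperplanes so that $T_1\ge\dots\ge T_m$, and take $i,I,A$ from Lemma 3. Define $\mu$ by
\[
\int g\,d\mu=\int\E\,g(A(\xi)+u+tv)\,d\nu_I(\xi).
\]
We have $|u+tv|\le3\delta\le1/(12m)$. By Lemmas 1(a) and 3, if $\xi$ lies in the ball about $k$ and $c_k\ne0$, then $A(\xi)+u+tv$ is a data point with label $\operatorname{sign}c_k$. Correct classification and $A(\xi)\in h_i\cap U$ give
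\begin{equation}\label{lower}
\int f\,d\mu=\int N(A(\xi))\,d|\nu_I|(\xi)\ge T_i,\qquad\int f\,d\mu>0.
\end{equation}

The measure $\mu$ satisfies the hypotheses of Theorem 1. The conditions on affine and ridge functions follow from Lemma 1(b,c). For smoothness, put $\zeta(s)=\E|s+t|$, so that $\zeta''=2\kappa$. Then
\[
\Phi(\ell)=\int\E\,\zeta\big(\ell(A(\xi)+u)\big)\,d\nu_I(\xi)\qquad(\ell\in\mathcal A),
\]
whose third derivative is $\lesssim1$.

By Lemma 3(c), only indices $j\ge i$ belong to $\mathcal J$. So $\int f\,d\mu\lesssim\varepsilon^{1/3}T_i$. Comparing with \eqref{lower} gives
\[
1\le(mQ)^C\,Q^{(5-n/20)/3}.
\]
Thus $m\ge Q^{c'n}$ for an absolute $c'>0$ and large $n$. Since $Q\ge\gamma^{-1/10}$, the theorem follows.
\end{proof}

\subsection{The cases of arbitrary data and of one tree}

We now show that Theorem 2 is optimal and that a single tree behaves differently. The tool is the passage from maxima to sums of exponentials, as in the max-plus threshold functions of Hansen and Podolskii \cite{hp}.

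\begin{lem}
Let $\lambda_1,\dots,\lambda_J$ be affine functions with labels $\pm1$, bounded in absolute value by $R\ge1$ on a two-category data set. Call $\lambda_i$ \emph{leading} at $x$ if $\lambda_i(x)>\max_l\lambda_l(x)-1$. If all leading functions at every data point carry its label, then a 3-layer ReLU network of width $O(JR\log(2J))$ classifies the data.
\end{lem}

\begin{proof}
Interpolate $(2J)^s$ linearly on $[-R,R]$ at spacing at most $1/\log_2(2J)$. The interpolant $\varphi$ uses $O(R\log(2J))$ ReLUs and satisfies $(2J)^s\le\varphi(s)\le2(2J)^s$. Add the functions $\varphi(\lambda_i)$ with their labels as signs. If $s=\max_l\lambda_l(x)$, one correct term is at least $(2J)^s$. The wrong terms total at most $2(J-1)(2J)^{s-1}$, which is smaller.
\end{proof}

For a decision tree with affine tests, write the conditions on the path to a node as $g_1\le0,\dots,g_r\le0$. The \emph{violation} of that node at $x$ is $\max_ig_i(x)$. For a nonempty leaf of an axis-parallel tree, a positive violation is the distance to its box in the maximum norm.

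\begin{thm}
(a) Any two-category data in $[0,1]^n$ with margin $\gamma$ are classified by a 3-layer ReLU network of width at most $\gamma^{-2n}$.

(b) Let $0<\gamma\le1$ and let the dimension be arbitrary. Suppose that a tree with $s\ge2$ leaves has affine tests bounded by $1$ in absolute value on the data. Suppose also that, at every data point, all leaves with violation below $\gamma$ carry its label. Then a 3-layer ReLU network of width $(s/\gamma)^{O(\log s)}$ classifies the data.
\end{thm}

\begin{proof}
For (a), divide the cube into $\lceil2\sqrt n/\gamma\rceil^n$ cubes of diameter at most $\gamma/2$. Choose a data point $b$ in each occupied cube and give its label to
\[
\lambda_b(x)=2\gamma^{-2}\big(|x|^2-|x-b|^2\big).
\]
At each data point, some $b$ is within $\gamma/2$, and every wrongly labelled $b$ is at least $\gamma$ away. Lemma 4 applies with $R=2n/\gamma^2$.

For (b) we balance the tree in the manner of Spira \cite{spira}. Choose an integer $k_0=O(\log s)$ with $(9/7)^{k_0-1}\ge s$. Put $\eta=\gamma/k_0$ and $R_k=(13/\eta)^k$. We prove the following for $1\le k\le k_0$. A tree with between $1$ and $\min(s-1,(9/7)^{k-1})$ of the given tests has at most $s^k$ affine functions, bounded by $R_k$ and assigned to leaves, such that leading functions belong to leaves with violation below $k\eta$.

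For one test $g$, use $\pm g/\eta$. Now let the tree have $d\ge2$ tests, with $d\le(9/7)^k$. Descend to the child with more tests until the subtree has at most $2d/3$ tests; it still has at least $2d/9$. Let $g_1,\dots,g_r$ describe the path to its root. Induction gives a family $\mathcal L_1$ for this subtree, and a family $\mathcal L_0$ for the tree in which the subtree is replaced by a temporary leaf. Take
\[
\mathcal L_1\ \cup\ \Big\{\lambda+\frac{2(2R_k+1)}{\eta}\big(g_i-(k+\tfrac12)\eta\big):\ \lambda\in\mathcal L_0,\ 1\le i\le r\Big\}.
\]

If a member of $\mathcal L_1$ is leading, then it is leading within $\mathcal L_1$, and all $g_i<(k+1)\eta$. If a member of the second set is leading, then its $\lambda$ is leading within $\mathcal L_0$, and its $g_i$ exceeds $k\eta$. In that case $\lambda$ cannot belong to the temporary leaf. The functions of the temporary leaf are therefore never leading and can be deleted. At most $s^{k+1}$ functions remain, bounded by $R_{k+1}$. This completes the induction, and Lemma 4 at $k=k_0$ gives (b).
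\end{proof}

\begin{rmk}
At inverse-polynomial margin, interference costs at most a quasi-polynomial width for one tree. For a forest of two-coordinate trees it can cost $\gamma^{-\Theta(n)}$, as it does for the worst data of that margin.
\end{rmk}

\section{Function approximations of 3-layer ReLU networks}

Theorem 2 allows arbitrary output sizes but no misclassification. We now allow errors and measure them in mean square.

Let $b\in(q\Z)^n$ be a lattice point nearest to the centre of $U$. Let $\mu$ be the translate by $b$ of $\nu_I$ with $I=\{1,\dots,p\}$. Let $B$ be the ball of radius $K/3$ about $b$, and let $\mathcal D_0$ be uniform on $B\cap X_0$. The distribution
\[
\mathcal D=\tfrac12|\mu|+\tfrac12\mathcal D_0
\]
has a density and is supported on $X$. The zero function has mean squared error $\frac12$ under it.

\begin{thm}
Every 3-layer ReLU network $f$ of width at most $\gamma^{-cn}$ satisfies $\E_{\mathcal D}(f-f^*)^2\ge0.49$.
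\end{thm}

\begin{proof}
Write $f$ as \eqref{net}. First check the smoothness required by Theorem 1. Let $\zeta(s)=\E|s+w_1|$, where $w$ is uniform in the ball of radius $\frac14$ in $\R^n$. Then $\zeta''$ is twice the density of $w_1$, which is proportional to $(1-16s^2)_+^{(n-1)/2}$. So $\zeta$ is $C^3$ and its first three derivatives are $\lesssim1$. We have
\[
\Phi(\ell)=\sum_kc_k\,|\nabla\ell|\,\zeta\big(\ell(b+k)/|\nabla\ell|\big).
\]
Since $|\nabla\ell|\ge1$ on $\mathcal A$, the required bound holds. The other hypotheses follow from Lemma 1.

Next let $j\in\mathcal J$, so that $h_j$ passes within $(Q+1)\sqrt n$ of $b$. Intersect $h_j$ with the ball of radius $K/3-1$ about $b$. The resulting disk has radius at least $(1-1/n)K/3$, and hence area at least $\operatorname{vol}(B)/(2K)$. In every pair, some coordinate has half-range at least $K/8$ on this disk.

By \eqref{avoid}, with probability at least $\frac12$ a uniform point $x$ of the disk has all its pairs at least $Q^3$ from $q\Z^2$. Condition on this event. Then $x+u+tv$ lies in $B\cap X_0$. Its density is $\lesssim1/\operatorname{vol}(B)$, because $\kappa\lesssim1$ and the component of $v$ normal to $h_j$ is at least $1/(2mn)$. Therefore
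\[
T_j\le\E N(x)\lesssim\E_{\mathcal D_0}|f|.
\]

Let $\|f\|_2$ be the norm in $L^2(\mathcal D)$. Theorem 1 now gives
\[
|\E_{\mathcal D}ff^*|=\tfrac12\Big|\int f\,d\mu\Big|\le(mQ)^C\varepsilon^{1/3}\|f\|_2\le0.1\|f\|_2,
\]
provided that $c$ is small enough. Hence $\E_{\mathcal D}(f-f^*)^2\ge\|f\|_2^2-0.2\|f\|_2+\frac12\ge0.49$.
\end{proof}

\begin{rmk}
Theorems 2 and 4 extend to any continuous piecewise-linear unit with a bounded number of pieces, such as the leaky ReLU. Such a unit is an affine function plus a bounded number of ReLUs.
\end{rmk}

\section{The case of sigmoid-unit networks}

Call a unit \emph{smooth} if it is infinitely differentiable and not a polynomial on some open interval. Examples are the sigmoid, tanh, softplus, GELU and SiLU. The next proof uses the classical extraction of polynomials from such units \cite{pinkus}.

\begin{thm}
For every smooth unit $\sigma$, some 3-layer network of width at most $\gamma^{-5}$ differs from $f^*$ by at most $0.02$ on $X$.
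\end{thm}

\begin{proof}
Put $d=K^2Q$. Let $\varphi$ be the probability density on $[-K-1,K+1]$ proportional to $(1-s^2/(K+1)^2)^d$. Its mass outside $(-\frac16,\frac16)$ is at most $(d+1)e^{-Q/40}$. On $[0,K]$,
\[
P(t)=\int_{-1}^{K+1}G(s)\varphi(t-s)\,ds
\]
is a polynomial of degree at most $2d$ with $|P|\le Q$. At distance at least $\frac16$ from the jumps of $G$ we have $|P-G|\le\eta:=2Q(d+1)e^{-Q/40}$.

In a regular pair, either both coordinates are at least that far from the jumps, or one of them is and $G$ vanishes there. In both cases $|P(y)P(z)-G(y)G(z)|\le2Q\eta$. Replacing $G$ by $P$ in \eqref{forest} thus changes $F$ on $X$ by at most $2nMQ\eta\le0.005$.

By Vandermonde's determinant, a polynomial of degree at most $4d$ in $(y,z)$ is a sum of univariate polynomials of degree at most $4d$ in the forms $y+kz$, $0\le k\le4d$. Choose $b$ where $\sigma$ and its first $4d$ derivatives are all nonzero. Such a point exists in any interval on which $\sigma^{(4d)}$ does not vanish. For $0\le r\le4d$,
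\[
\frac1{h^r\sigma^{(r)}(b)}\sum_{l=0}^r(-1)^{r-l}\binom rl\sigma(b+lhs)\longrightarrow s^r\qquad(h\to0),
\]
uniformly for bounded $s$. So $4d+1$ units approximate each univariate polynomial arbitrarily well.

In all, $p(4d+1)^2\le K^5\le\gamma^{-5}$ units approximate $F$ within $0.01$ on $X$. Finally, $|F-f^*|\le0.01$ there.
\end{proof}

\begin{cl}
There are constants $c>0$ and $n_0$ with the following property. For every even $n\ge n_0$ and $0<\gamma\le n^{-1000}$, there are compact data in $[0,1]^n$ with margin $\gamma$ and labels in $\{-1,0,1\}$, and a probability density on them, such that:
\begin{enumerate}
\item[(a)] A forest of $n/2$ axis-parallel trees, each with at most $\gamma^{-2}$ leaves and reading two coordinates, fits all labels within $0.01$.
\item[(b)] For every smooth unit, one hidden layer of width at most $\gamma^{-5}$ fits all labels within $0.02$.
\item[(c)] Every network with one hidden layer of at most $\gamma^{-cn}$ ReLUs fails to classify the points labelled $\pm1$. Its mean squared error is at least $0.49$, while that of the zero function is $0.5$.
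\end{enumerate}
\end{cl}

\begin{proof}
Divide the inputs by $K$ and combine Section 2.2 with Theorems 2, 4 and 5.
\end{proof}

\begin{rmk}
For softplus, GELU and SiLU, $\sigma(\lambda t)/\lambda$ tends uniformly to the ReLU as $\lambda\to\infty$. These units therefore classify, at the same width, all compact data that ReLUs classify. They are never worse and are sometimes exponentially better.
\end{rmk}

\begin{rmk}
One more hidden layer removes the ReLU's disadvantage, in agreement with \cite{huang}. The first hidden layer computes a continuous piecewise-linear version of $G$ that is exact at distance at least $\frac16$ from the jumps. The second applies $\varphi(a+b)-\varphi(a-b)$ to each pair of results, where $\varphi$ interpolates $s^2/4$ linearly at the integers of $[-2Q,2Q]$. This computes $F$ exactly on $X$ with $O(n/\gamma)$ ReLUs.
\end{rmk}

\section{Summary}

Theorem 1 turns the mutual interference of ReLU hyperplanes into an inequality with polynomial loss. From it we obtained a small forest that costs $\gamma^{-\Theta(n)}$ ReLUs to classify with one hidden layer, whereas a single tree costs at most a quasi-polynomial number. Shallowness alone does not cause this cost, since polynomially many sigmoid units fit the same forest at the same depth.

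The separation has limits. The sigmoid-unit network uses very large weights, the distribution $\mathcal D$ is far from uniform, and the exponent $1000$ has not been optimized. Whether the classification bound survives a constant fraction of misclassified points remains open.

\end{document}
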